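# Sharp Algorithm-Dependent Generalization Bounds for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tao, Song and Maybank derived generalization bounds for multi-task learning (MTL) from uniform stability, assuming that every feature vector can be reconstructed from the observations of other tasks. We prove optimal bounds for the same algorithm without that assumption. For one task or a group of tasks, the part of the generalization gap caused by fitting is $\mathcal O((\hat d+\log(1/\delta))/N)$ with probability $1-\delta$. Here $N$ is the number of examples in the group and $\hat d$ is the sum of their leverage scores. Complexity and confidence enter additively, whereas they are multiplied in the optimal uniform stability bounds of 2026. For $T$ tasks with $n$ examples each and $d$ features, the shared parameter is learned at the rate $(d+\log(1/\delta))/(nT)$, which settles the question left open by Liu et al. Under a mean-square form of their assumption, we also obtain the best possible leading constant. The results allow nonsmooth losses, convex constraints and penalties, jointly learned task parameters, and any number of outputs, on which the bounds do not depend.

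## 1 Introduction

A common model for MTL writes the predictor of task $t$ as $w_t+\theta$, where $\theta$ is shared. Liu et al. (2017) observed that, from the viewpoint of one task, the remaining tasks regularize $\theta$. Let the loss be $c$-strongly convex, $\sigma$-Lipschitz and bounded by $M$. Assume that every feature vector of task $j$ is a linear combination of the other tasks' observations, with a coefficient vector of norm at most $r$. Their first main theorem bounds the generalization gap of task $j$, with probability $1-\delta$, by

$$
\beta+(2n_j\beta+M)\sqrt{\frac{\log(1/\delta)}{2n_j}},\qquad \beta=\frac{2\sigma^2r^2\max_{t\ne j}n_t}{c\,n_j}, \tag{1}
$$

where $n_t$ is the sample size of task $t$. Their second main theorem gives the stability constant $\beta=2\sigma^2r^2/(cT)$ for all $T$ tasks together. They asked whether $\theta$ can be learned at the rate $1/(nT)$.

The general theory of stability has since been sharpened. A $\beta$-uniformly stable algorithm trained on $N$ examples has a gap of order at most

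$$
\beta\log(e/\delta)+M\sqrt{\log(e/\delta)/N}, \tag{2}
$$

and this is optimal among stable algorithms (Nguyen-Cung & Nguyen, 2026a, 2026b; Dewasurendra, 2026). For MTL, however, (2) still needs the reconstruction assumption. It is governed by the feature vector that is hardest to reconstruct, and it multiplies that cost by $\log(1/\delta)$.

We remove these three limitations. The first term of (2) is replaced by a constant multiple of

$$
\frac{\sigma^2}{c}\cdot\frac{\hat d+\log(e/\delta)}{N}.
$$

Here $\hat d/N$ is the average squared norm of the coefficients needed to reconstruct the observations of the tasks in question. It can be computed from the data.

### 1.1 Related Work

Baxter (2000) and Maurer (2006) bounded the task-averaged risk through the capacity of the hypothesis class. Yousefi et al. (2018) obtained fast rates by localization, and Zakerinia and Lampert (2025) obtained them by PAC-Bayesian methods. Stability analyses of regularized MTL include Zhang (2015) and Wang et al. (2022).

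Bound (1) uses the theorem of Bousquet and Elisseeff (2002). Feldman and Vondrák (2019) and Bousquet et al. (2020) reached (2) up to logarithmic factors. For losses that are strongly convex in the whole parameter, Klochkov and Zhivotovskiy (2021) proved an excess risk of order $\log N\log(1/\delta)/N$, and Nguyen-Cung and Nguyen (2026b) removed the factor $\log N$. That bound for exact minimizers is the case of one task and one constant feature in Corollary 1(a) below.

Average stability gives rates of order $d/N$ in expectation (Koren & Levy, 2015; Gonen & Shalev-Shwartz, 2018). For scalar outputs, localization gives fast rates with an additive confidence term (Bartlett et al., 2005; Sridharan et al., 2008; Liang et al., 2015), so we do not claim that order as new for the scalar task-averaged excess risk. These arguments use symmetrization and contraction, which lose the leading constant. With several outputs, contraction also introduces the output dimension (Maurer, 2016), and uniform convergence cannot avoid this in general (Schliserman & Koren, 2024).

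Our leading term has the form of the correction of Mallows (1973). Nonasymptotic versions of that correction are known under more specific models of the loss and the data (Bach, 2010; Bellec, 2020).

### 1.2 Main Contributions

1. We bound the gap of any single task, and of any group of equally sampled tasks, with no assumption on the features (Theorem 1). The bound has the optimal order and does not depend on the number of outputs.
2. Under a mean-square reconstruction condition, we obtain the optimal leading constant (Theorem 2). This result implies (2) in the setting of Liu et al. and improves on it, already for scalar outputs.
3. We prove the rate $(d+\log(1/\delta))/(nT)$ for the shared parameter. We also show that no rate $1/(nT)$ holds with a constant depending only on the quantities used by Liu et al.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, and Section 5 ends with an open question.

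## 2 Preliminaries

Let $\mathcal H$ and $\mathcal Y$ be real separable Hilbert spaces of features and outputs. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|$ for vector and operator norms, and $\preceq$ for the order of quadratic forms. The letter $C$ denotes a universal constant.

Task $t$ supplies $n_t$ examples $z_{t,i}\sim\mu_t$, and all examples are independent. An example $z$ records its task. It determines a feature vector $\phi(z)\in\mathcal H$ and a loss $\ell(U,z)=\ell_z(U\phi(z))$. The algorithm returns

$$
\hat U\in\arg\min_{U\in\mathcal U}\ \frac1T\sum_{t=1}^T\frac1{n_t}\sum_{i=1}^{n_t}\ell(U,z_{t,i})+\frac12\|UQ^{1/2}\|_{\rm HS}^2+\Omega(U). \tag{3}
$$

Here $\mathcal U$ is a convex set of Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal Y$, the operator $Q\succeq0$ is bounded, and $\Omega$ is convex. Both penalties may vanish.

On the set $\{U\phi(z):U\in\mathcal U\}$, the function $\ell_z$ is assumed to be $c$-strongly convex and $\sigma$-Lipschitz, with values in $[0,M]$. We put

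$$\gamma=\sigma^2/c.$$

Minimizers are assumed to exist and to be chosen measurably. They need not be unique.

The analysis of Liu et al. holds the $w_t$ fixed. It corresponds to $\mathcal Y=\mathbb R$, $U=\theta$, $\phi(z)=x$ and $\ell_z(p)=\ell(y,p+\langle w_t,x\rangle)$. To learn the $w_t$ as well, take $U=(\theta,w_1,\dots,w_T)$ and $\phi(z)=(x,0,\dots,x,\dots,0)$, with the second $x$ in the position of the task.

Fix a nonempty set $J$ of *focused* tasks with a common sample size $n$. The other sample sizes are arbitrary. The main cases are $J=\{j\}$ and $J=[T]=\{1,\dots,T\}$. Let $S=(z_1,\dots,z_N)$, with $N=n|J|$, list the focused examples. Let $\nu_i$ be the law of $z_i$, and put $\nu=\sum_i\nu_i$. The generalization gap on $J$ is

$$
\Delta_J(U)=\frac1N\sum_{i=1}^N\big(E_{z\sim\nu_i}\ell(U,z)-\ell(U,z_i)\big).
$$

**Definition 1 (Leverage)** *Let*

$$
G=\sum_{t=1}^T\frac n{n_t}\sum_{i=1}^{n_t}\phi(z_{t,i})\otimes\phi(z_{t,i})+\frac{nT}{c}Q,\qquad
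\rho(z)=\sup_{v\in\mathcal H}\{2\langle v,\phi(z)\rangle-\langle v,Gv\rangle\}.
$$

*The training leverage and the test leverage of $J$ are*

$$
\hat d_J=\sum_{i=1}^N\rho(z_i),\qquad \bar d_J=\int(1\wedge\rho)\,d\nu .
$$

When $\rho(z)$ is finite, it equals $\|G^{-1/2}\phi(z)\|^2$, where $G^{-1/2}$ denotes the preimage of least norm. Always $\rho(z_i)\le1$. If $Q=0$ and all sample sizes agree, then $\rho(z)$ is the least squared norm of a coefficient vector that reconstructs $\phi(z)$ from the training features.

**Definition 2 (Overfit)** *Let $U^*$ minimize (3) after the empirical risks of the focused tasks have been replaced by their expectations. The overfit on $J$ is*

$$X_J=\Delta_J(\hat U)-\Delta_J(U^*).$$

Let $F_S$ be $nT$ times the objective in (3), and let $F$ be its expectation over $S$. Then

$$
NX_J=[F(\hat U)-F(U^*)]+[F_S(U^*)-F_S(\hat U)], \tag{4}
$$

and both brackets are nonnegative. In particular, $X_{[T]}$ bounds the excess task-averaged risk, including the penalties if there are any.

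Since $U^*$ is independent of $S$, Hoeffding's inequality gives, with probability at least $1-\delta/2$,

$$
\Delta_J(\hat U)\le X_J+M\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{5}
$$

A term of the last kind is present even for a fixed predictor. The effect of learning is contained in $X_J$.

## 3 Main Results

### 3.1 Algorithm-Dependent Generalization Bounds

The first result places no condition on the features.

**Theorem 1 (Main result one)** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
0\le X_J\le C\gamma\,\frac{\hat d_J+\log(e/\delta)}{N}
$$

*and*

$$
\Delta_J(\hat U)\le C\gamma\,\frac{\hat d_J+\log(e/\delta)}{N}+M\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

**Corollary 1** *Let every task have $n$ examples with $x\in\mathbb R^d$, and let $\mathcal Y$ be arbitrary. Each of the following holds with probability at least $1-\delta$.*

*(a) If only $\theta$ is learned, then the excess risk is at most*

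$$X_{[T]}\le C\gamma\,\frac{d+\log(e/\delta)}{nT}.$$

*(b) If in addition the tasks have the same feature distribution, with arbitrary label distributions, then for any fixed task $j$,*

$$
\Delta_{\{j\}}(\hat U)\le C\gamma\Big(\frac d{nT}+\frac{\log(e/\delta)}n\Big)+M\sqrt{\frac{\log(4/\delta)}{2n}}.
$$

*(c) If $\|x\|\le1$ and $\theta,w_1,\dots,w_T$ are learned jointly with the penalty $\frac{\alpha}{2T}\sum_t\|w_t\|_{\rm HS}^2$, then*

$$
X_{[T]}\le C\Big(\gamma\,\frac{d+\log(e/\delta)}{nT}+\frac{\sigma^2}{\alpha n}\Big).
$$

Section 4.3 proves Theorem 1 and Corollary 1.

**Remark 1** The quantity $\hat d_{\{j\}}$ is the share of the dimension that task $j$ has to pay for. Observations of other tasks enlarge $G$ and reduce this share, whatever their labels are. This measures the regularizing effect described by Liu et al.

To identify the leading constant, we use a mean-square form of reconstruction.

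**Definition 3 (Covering)** *The training data are $\kappa$-covering for $J$ if*

$$
\sum_{i=1}^N\phi(z_i)\otimes\phi(z_i)\preceq\kappa G
\qquad\text{and}\qquad
N\,E_{\mu_t}[\phi\otimes\phi]\preceq\kappa G\quad\text{for all }t\in J.
$$

**Theorem 2 (Main result two)** *Fix $\kappa>0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either the data are not $\kappa$-covering for $J$, or*

$$
\Delta_J(\hat U)\le(1+\varepsilon)\,\gamma\,\frac{\hat d_J+\bar d_J}{2N}+M\sqrt{\frac{\log(2/\delta)}{2N}}+C\,\frac{(\gamma\kappa+M)\log(e/\delta)}{\varepsilon N}.
$$

Section 4.4 contains the proof.

**Remark 2** Theorem 2 contains the stability bounds. Under exact reconstruction, the Cauchy–Schwarz inequality gives $x\otimes x\preceq\rho_0G$ for every feature vector of a focused task. Here $\rho_0=r^2\max_{t\ne j}n_t/n_j$ for $J=\{j\}$, and $\rho_0=r^2/T$ when every task reconstructs all the features. The stability constant of Liu et al. is $\beta=2\gamma\rho_0$ in both cases.

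The data are then $N\rho_0$-covering, and $\hat d_J,\bar d_J\le N\rho_0$. Theorem 2 therefore yields (2). Its extra term $M\log(e/\delta)/N$ is dominated by the sampling term whenever (2) is nontrivial. The condition is needed only on the observed sample.

**Remark 3** The gain over (2) can be polynomial in $N$. Let the features be uniform on an orthonormal basis of $\mathbb R^d$, with $n\gg d\log(dT)$. Typically $\rho\approx d/(nT)$, and the data are $2|J|/T$-covering. The stability term $\gamma d\log(1/\delta)/(nT)$ is then replaced by a term of order $\gamma(d+\log(1/\delta))/(nT)$, even for a single task. For $J=[T]$ with $T$ fixed, $d=N^{2/3}$ and $\log(1/\delta)=N^{1/3}$, bound (2) is of constant order, while ours is $\mathcal O(N^{-1/3})$.

### 3.2 Optimality

**Proposition 1** *Fix $T$ and $\eta\in(0,1)$. In every task, let $x$ be uniform on the standard basis of $\mathbb R^d$ and let $y$ be an independent uniform sign. Use the loss $\frac12(y-\langle\theta,x\rangle)^2$ on $\theta\in[-\eta,\eta]^d$ with no penalty, so that $\gamma=(1+\eta)^2$. Let $n\to\infty$.*

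*(a) For fixed $d$, the variable $nT\,X_{[T]}$ converges in law to a chi-squared variable with $d$ degrees of freedom.*

*(b) For $d=\lfloor n^{2/3}\rfloor$ and every $J$, the quantities $\Delta_J(\hat\theta)$, $\hat d_J/N$ and $\bar d_J/N$, and twice the excess risk, all equal $(1+o_P(1))\,d/(nT)$. With probability tending to one, the data are $2$-covering and every task reconstructs all the features with $r=1$.*

Section 4.5 contains the proof.

**Remark 4** For $\delta\le1/2$, the upper $\delta$-quantile of the limit in (a) is of order $d+\log(1/\delta)$. So the order in Theorem 1 is optimal.

In (b), the last two terms of Theorem 2 are $o(d/n)$. Taking $\eta$ small shows that $1+\varepsilon$ cannot be replaced by any constant below one.

Part (b) also excludes an excess risk bound of the form $f(r,\sigma,c,M,\delta)/(nT)$. Thus the rate $1/(nT)$ holds with the factor $d$ of Corollary 1(a), and the reconstruction assumption does not remove that factor.

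## 4 Proof

The main argument draws a second copy of the focused sample and selects one of the $2^N$ mixtures of the two copies by a randomly perturbed minimization. By symmetry, the original sample is selected with probability $2^{-N}$. We show that a sample with large overfit would be selected exponentially more often. Such samples must therefore be rare.

This argument was suggested by the fixed-point count of Nguyen-Cung and Nguyen (2026a). They control that count by a second moment under uniform stability. We use a volume estimate, which retains the signs of the interactions between examples.

### 4.1 Used Tools

In the proofs of the two theorems we condition on the unfocused tasks, so that $U^*$ is fixed. Multiplying predictions by $c/\sigma$ and dividing losses by $\gamma$, we may assume $\sigma=c=1$. This leaves $G$ unchanged and replaces $M$ by $M/\gamma$.

Strong convexity along segments and the optimality of $\hat U$ give

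$$
F_S(U)-F_S(\hat U)\ge\tfrac12\|(U-\hat U)G^{1/2}\|_{\rm HS}^2\qquad(U\in\mathcal U). \tag{6}
$$

Along a segment of length $s$, a $1$-strongly convex and $1$-Lipschitz function increases by at most $s-s^2/2$. Hence

$$
|\ell(U,z)-\ell(U',z)|\le\omega\qquad(U,U'\in\mathcal U) \tag{7}
$$

holds with $\omega=1/2$, and also with $\omega=M\wedge\frac12$.

We use three standard facts.

**Whitening.** Let $m$ be a measure carried by $\{\rho<\infty\}$, and put $a=G^{-1/2}\phi$. If $\int\phi\otimes\phi\,dm\preceq\kappa G$, then $\int a\otimes a\,dm\preceq\kappa I$. Indeed, the inequality holds on the range of $G^{1/2}$, and it extends by Fatou's lemma to the closure of that range, which contains every $a$.

**Chernoff bounds.** Let $\tau_k\in[0,1]$ be a finite adapted sequence with conditional means $m_k$. The conditional expectations of $e^{\tau_k}$ and $e^{-\tau_k}$ are at most $e^{2m_k}$ and $e^{-m_k/2}$. So each of

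$$
\sum\tau_k\le2\sum m_k+u,\qquad \sum m_k\le2\sum\tau_k+2u \tag{8}
$$

holds with probability at least $1-e^{-u}$.

**Grothendieck's inequality** (see Krivine, 1979). For a finite real matrix $(A_{kl})$ and vectors $v_k$ in the unit ball of a Hilbert space,

$$
\sum_{k,l}A_{kl}\langle v_k,v_l\rangle\le2\max_{s_k,s'_l\in\{\pm1\}}\sum_{k,l}A_{kl}s_ks'_l.
$$

The next lemma is a matrix relative of the ballot theorem (Takács, 1967). Determinants arise as volumes in a similar way in the theory of abelian avalanches (Gabrielov, 1993).

**Lemma 1** *Let $B$ be a symmetric $m\times m$ matrix with zero diagonal. Let $V_1,\dots,V_m$ be independent exponential variables with rates $h_k$, and put $\tilde B_{kl}=\sqrt{h_kh_l}\,B_{kl}$. If $\|\tilde B\|\le1/2$, then*

$$
\Pr\Big\{\tfrac12\sum_{k,l\in A}B_{kl}\le\sum_{k\in A}V_k\ \text{ for all }A\subseteq[m]\Big\}\ge\det(I-\tilde B)\ge e^{-\|\tilde B\|_{\rm HS}^2}.
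$$

*Proof.* The matrix $R=\operatorname{diag}(1/h_k)-B$ is positive definite. Consider the Voronoi cell

$$
\mathcal V=\{y\in\mathbb R^m:\langle y,p\rangle\le\tfrac12p^\top Rp\ \text{ for all }p\in\mathbb Z^m\}.
$$

For any $y$, if $p_0$ maximizes $\langle y,p\rangle-\frac12p^\top Rp$ over $\mathbb Z^m$, then $y-Rp_0\in\mathcal V$. So the translates of $\mathcal V$ by $R\mathbb Z^m$ cover $\mathbb R^m$, and $\mathcal V$ has volume at least $\det R$.

For $y\in\mathcal V$, put $v_k=1/(2h_k)-y_k$. Taking $p$ to be plus or minus a coordinate vector shows that $v_k\in[0,1/h_k]$. Taking $p=\mathbf 1_A$ shows that $\frac12\sum_{k,l\in A}B_{kl}\le\sum_{k\in A}v_k$.

Hence, for independent variables uniform on $[0,1/h_k]$, the event has probability at least $\det R\cdot\prod_kh_k=\det(I-\tilde B)$. The event is increasing, and an exponential variable of rate $h$ stochastically dominates a uniform variable on $[0,1/h]$. This proves the first inequality. The second follows from $\operatorname{tr}\tilde B=0$ and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. $\square$

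**Lemma 2** *Let $(a_i,a_i')$, $i\in[N]$, be independent pairs of bounded random vectors in $\mathcal H$. Put*

$$
K=\sum_iE[a_i\otimes a_i+a_i'\otimes a_i'],\qquad g_i=\tfrac12\|a_i\|^2+\tfrac12\|a_i'\|^2+|\langle a_i,a_i'\rangle|.
$$

*Let $V_i$ be independent exponential variables of rate $h$, independent of the pairs. If $h\|K\|<1/128$, then with probability at least $\exp(-1024h^2\|K\|_{\rm HS}^2)$,*

$$
\sum_{i\in A}(\|Wa_i\|+\|Wa_i'\|)-\tfrac12\|W\|_{\rm HS}^2\le\sum_{i\in A}(g_i+V_i) \tag{9}
$$

*holds for all $A\subseteq[N]$ and all Hilbert–Schmidt operators $W:\mathcal H\to\mathcal Y$.*

*Proof.* **Step 1: reduction to signs.** For suitable $v_i,v_i'$ in the unit ball of $\mathcal Y$, the left side of (9) is at most

$$\tfrac12\Big\|\sum_{i\in A}(v_i\otimes a_i+v_i'\otimes a_i')\Big\|_{\rm HS}^2.$$

Expand the square. The terms involving a single index $i$ contribute at most $g_i$. Apply Grothendieck's inequality to the remaining terms. It then suffices to have, for all $A$ and all signs $s_{ip}$,

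$$
\sum_{\substack{i,k\in A\\ i\ne k}}\langle s_{i1}a_i+s_{i2}a_i',\ s_{k3}a_k+s_{k4}a_k'\rangle\le\sum_{i\in A}V_i. \tag{10}
$$

**Step 2: an enlarged system.** Suppose first that the $i$th pair takes finitely many values $\xi=(\xi_1,\xi_2)$, with probabilities $p_i(\xi)>0$. Introduce indices $\alpha=(i,\xi,s)$ with $s\in\{\pm1\}^4$, and call $i$ the site of $\alpha$. Put

$$
h_\alpha=hp_i(\xi),\qquad b_\alpha=s_1\xi_1+s_2\xi_2,\qquad b'_\alpha=s_3\xi_1+s_4\xi_2.
$$

Let $B_{\alpha\alpha'}=\langle b_\alpha,b'_{\alpha'}\rangle+\langle b'_\alpha,b_{\alpha'}\rangle$ when the sites differ, and let $B_{\alpha\alpha'}=0$ otherwise.

Let $\Phi$ and $\Phi'$ have columns $\sqrt{h_\alpha}\,b_\alpha$ and $\sqrt{h_\alpha}\,b'_\alpha$. Summing over the signs gives $\Phi\Phi^*=\Phi'\Phi'^*=16hK$. The matrix $\tilde B$ is $\Phi^*\Phi'+\Phi'^*\Phi$ with its diagonal blocks deleted. Deleting these blocks at most doubles the operator norm and does not increase the Hilbert–Schmidt norm. Thus

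$$\|\tilde B\|\le64h\|K\|\le\tfrac12,\qquad \|\tilde B\|_{\rm HS}\le32h\|K\|_{\rm HS}.$$

Apply Lemma 1, and keep only the constraints for index sets with at most one index at each site. The resulting event $\mathcal E$ has probability at least $\exp(-1024h^2\|K\|_{\rm HS}^2)$.

**Step 3: merging variables.** Fix $(i,\xi)$, and replace the sixteen variables $V_{(i,\xi,s)}$ by one common variable $V_{i,\xi}$ of the same rate. Each constraint contains at most one of the sixteen. Given all other variables, the constraints that contain one have the form $V_{(i,\xi,s)}\ge v_s$. Their conditional probability therefore changes from a product of sixteen probabilities to the smallest of them. So $\Pr(\mathcal E)$ does not decrease. Do this for each $(i,\xi)$ in turn.

The variable $V_i=\min_\xi V_{i,\xi}$ is exponential of rate $h$. The minimizing $\xi$ has law $p_i$ and is independent of $V_i$. Use it as the value of $(a_i,a_i')$. Under this coupling, $\mathcal E$ implies (10).

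**Step 4: general laws.** Replace the law of each pair by the empirical law of $m$ independent draws, independently across sites. The probability of (9) equals the expectation of its probability under these empirical laws. The corresponding operators $K_m$ converge almost surely to $K$ in Hilbert–Schmidt norm. Fatou's lemma completes the proof. $\square$

### 4.2 A Selection Inequality

Fix $\omega>0$ satisfying (7). Given $S$, a *discard set* is any measurable set $D$ of examples that contains $\{\rho>2\omega\}$. On discarded examples we use (7) in place of the Lipschitz condition.

Let $z_i'\sim\nu_i$ be fresh independent examples, and let $E'$ denote expectation over them. Define

$$
\chi_i=\mathbf 1\{\rho(z_i)>2\omega\},\qquad \chi_i'=\mathbf 1\{z_i'\in D\}.
$$

Set $a_i=G^{-1/2}\phi(z_i)$ if $\chi_i=0$, and $a_i=0$ otherwise. Define $a_i'$ from $z_i'$ and $\chi_i'$ in the same way. With $g_i$ as in Lemma 2, put

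$$
\Gamma_i=g_i+\omega(\chi_i+\chi_i'),\qquad \Gamma=\sum_iE'\Gamma_i,\qquad K=\sum_i\big(a_i\otimes a_i+E'[a_i'\otimes a_i']\big).
$$

Then $0\le\Gamma_i\le4\omega$ and $\operatorname{tr}K\le2\Gamma$.

**Proposition 2** *Fix $\Lambda\ge\omega$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every discard set with $\|K\|\le\Lambda$ satisfies*

$$
NX_J\le(1+\varepsilon)\Gamma+C\Lambda\varepsilon^{-1}\log(1/\delta).
$$

*Proof.* Put $\lambda=\varepsilon/(10^5\Lambda)$.

**Step 1: the selection rule.** Let $\zeta_i$ be independent logistic variables, independent of all examples, with $\Pr(\zeta_i>x)=1/(1+e^{2\lambda x})$. For $A\subseteq[N]$, let $S^A$ be $S$ with $z_i$ replaced by $z_i'$ for $i\in A$. Define

$$
\Psi(S)=\min_{U\in\mathcal U}F_S(U)-\sum_i\ell(U^*,z_i),
$$

and select the set $A$ that minimizes the score $\Psi(S^A)+\sum_{i\in A}\zeta_i$. Ties have probability zero.

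Fix $A_0$. For $i\in A_0$, exchange $z_i$ with $z_i'$ and change the sign of $\zeta_i$. This preserves the joint law. The new score of $A$ is the old score of $A\triangle A_0$, minus a quantity that does not depend on $A$. Hence all $2^N$ sets are equally likely to be selected, and

$$q(S)=2^N\Pr(\emptyset\text{ is selected}\mid S)$$

has mean one. By Markov's inequality, $q(S)\le1/\delta$ with probability at least $1-\delta$.

It remains to bound $q(S)$ from below for a fixed $S$ and a fixed discard set with $\|K\|\le\Lambda$. Since $q$ does not depend on the discard set, no union bound is needed.

**Step 2: a sufficient condition for selecting $\emptyset$.** Put

$$
f(z)=\ell(\hat U,z)-\ell(U^*,z),\qquad Y_i=f(z_i')-f(z_i)-\Gamma_i,\qquad V_i=Y_i+\zeta_i.
$$

Then $|Y_i|\le6\omega$ and $\sum_iE'Y_i=NX_J-\Gamma$.

For $U\in\mathcal U$, let $W=(U-\hat U)G^{1/2}$. The Lipschitz condition and (7) give

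$$|\ell(U,z_i)-\ell(\hat U,z_i)|\le\|Wa_i\|+\omega\chi_i,$$

and likewise for $z_i'$. Combining this with (6),

$$
\Psi(S^A)+\sum_{i\in A}\zeta_i-\Psi(S)\ge\inf_W\Big\{\tfrac12\|W\|_{\rm HS}^2+\sum_{i\in A}\big(V_i+g_i-\|Wa_i\|-\|Wa_i'\|\big)\Big\}.
$$

Therefore $\emptyset$ is almost surely selected whenever (9) holds for all $A$ and $W$.

**Step 3: the probability of this condition.** Given $z_i'$, the event $V_i>0$ has probability $(1+\tanh\lambda Y_i)/2$. We have $\log(1+\tanh y)=y-\log\cosh y\ge y-y^2/2$. Jensen's inequality then gives

$$
2^N\Pr(V_i>0\text{ for all }i\mid S)\ge\exp\Big(\lambda(NX_J-\Gamma)-\frac{\lambda^2}2\sum_iE'Y_i^2\Big). \tag{11}
$$

Condition on all $V_i$ being positive. The pairs $(z_i',V_i)$ remain independent. Since $|\lambda Y_i|\le6\cdot10^{-5}$, the new law of $z_i'$ has density at most $2$ with respect to $\nu_i$. The operator $\tilde K$ computed under the new laws therefore satisfies $\tilde K\preceq2K$.

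For $y\ge0$, the logistic law satisfies $\Pr(\zeta_i>x+y\mid\zeta_i>x)\ge e^{-2\lambda y}$. So, given $z_i'$, the variable $V_i$ dominates an exponential variable of rate $h=2\lambda$. The quantile coupling makes these exponential variables independent of the $z_i'$.

We have $h\|\tilde K\|\le4\lambda\Lambda<1/128$, and the event (9) is increasing in the $V_i$. By Lemma 2 and $\|\tilde K\|_{\rm HS}^2\le\|\tilde K\|\operatorname{tr}\tilde K\le8\Lambda\Gamma$, its conditional probability is at least

$$
\exp(-32768\,\lambda^2\Lambda\Gamma). \tag{12}
$$

**Step 4: the second moments.** Let $W_*=(U^*-\hat U)G^{1/2}$. By (4) and (6), $\|W_*\|_{\rm HS}^2\le2NX_J$. Also $f(z_i)^2\le\|W_*a_i\|^2+\omega^2\chi_i$, and likewise for $z_i'$. Thus

$$
\sum_i\big(f(z_i)^2+E'f(z_i')^2\big)\le2\Lambda NX_J+\omega\Gamma.
$$

Since $Y_i^2\le4f(z_i)^2+4f(z_i')^2+8\omega\Gamma_i$, it follows that

$$\tfrac12\sum_iE'Y_i^2\le4\Lambda NX_J+6\Lambda\Gamma.$$

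Together with (11) and (12), this gives

$$
\log q(S)\ge\lambda(1-4\lambda\Lambda)NX_J-\lambda(1+32774\,\lambda\Lambda)\Gamma.
$$

Insert $\lambda\Lambda=10^{-5}\varepsilon$ and $q(S)\le1/\delta$ to finish. $\square$

### 4.3 Proofs of Theorem 1 and Corollary 1

To apply Proposition 2 without a condition on the features, we need a small discard set outside which $G$ dominates the population covariance.

**Lemma 3** *Let $N\ge2$ and $u>0$, and put $L=\hat d_J+u$. With probability at least $1-8e^{-u}$, we have $\bar d_J\le96L$, and there is a measurable set $D\supseteq\{\rho>1\}$ such that*

$$
\nu(D)\le2000L,\qquad\int_{D^c}\phi\otimes\phi\,d\nu\preceq16G.
$$

Step 1 below adapts the forward and reverse martingale argument of Aden-Ali et al. (2023). Step 2 uses Gaussian smoothing in the manner of Oliveira (2016).

*Proof.* For $A\subseteq[N]$, define $G_A$ and $\rho_A$ by omitting from $G$ the focused examples outside $A$. Put

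$$
d_A=\sum_{i\in A}\rho_A(z_i),\qquad L_A=\sum_{i\notin A}\int(1\wedge\rho_A)\,d\nu_i.
$$

We need three elementary properties:

- $\rho_A$ decreases as $A$ grows.
- For $i\notin A$, we have $\rho_{A\cup\{i\}}(z_i)=\rho_A(z_i)/(1+\rho_A(z_i))\ge\frac12(1\wedge\rho_A(z_i))$, with $\infty/\infty=1$.
- $d_A\le\hat d_J$.

The first follows from the definition. When $G_\emptyset$ is invertible, the second is the Sherman–Morrison formula, and the third follows from $d_A=\operatorname{tr}(I-G_\emptyset^{1/2}G_A^{-1}G_\emptyset^{1/2})$. In general, add a positive multiple of the identity to $G_\emptyset$ and let it decrease to zero.

**Step 1: reconstructing one half from the other.** Let $N/3\le m\le N$. Take an independent uniform permutation $\pi$ of $[N]$, and put $A_k=\{\pi_1,\dots,\pi_k\}$. For $m/2<k\le m$, set $\tau_k=\rho_{A_k}(z_{\pi_k})\in[0,1]$.

Given $S$ and $\pi_{k+1},\dots,\pi_N$, the mean of $\tau_k$ is $d_{A_k}/k\le\hat d_J/k$. The sum of $1/k$ over this range is at most one. So (8), applied in reverse order, gives $\sum\tau_k\le2\hat d_J+u$.

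Given $\pi_1,\dots,\pi_{k-1}$ and their examples, the mean of $\tau_k$ is at least

$$\frac{L_{A_{k-1}}}{2N}\ge \frac{L_{A_m}}{2N}.$$

There are at least $N/6$ values of $k$. So (8), applied in forward order, gives $L_{A_m}/12\le2\sum\tau_k+2u$. Hence $L_{A_m}\le48L$ with probability at least $1-2e^{-u}$.

Now let $A$ be an independent uniform subset of size $\lfloor N/2\rfloor$. With probability at least $1-4e^{-u}$, both $L_A$ and $L_{A^c}$ are at most $48L$. On this event, $\bar d_J\le L_A+L_{A^c}\le96L$.

**Step 2: truncated quadratic forms.** Condition on $A$ and its examples. Put $a(z)=G_A^{-1/2}\phi(z)$ when $\rho_A(z)\le1$, and $a(z)=0$ otherwise. Let $\psi(y)=1\wedge y^2$.

Let $\xi$ be a sequence of independent standard Gaussian variables. Write $\xi(a)$ for its pairing with the coordinates of $a$ in an orthonormal basis, set to zero where the series diverges. Define

$$
H(\xi)=\sum_{i\notin A}\Big(\frac12\int\psi(\xi(a))\,d\nu_i-\psi\big(\xi(a(z_i))\big)\Big).
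$$

For each fixed $\xi$, the expectation of $e^{H(\xi)}$ over the remaining examples is at most one. By Fubini's theorem, Markov's inequality and (8), with probability at least $1-2e^{-u}$,

$$
E_\xi e^{H(\xi)}\le e^u,\qquad\sum_{i\notin A}\|a(z_i)\|^2\le2L_A+u.
$$

For $v\in\mathcal H$, let $E_v$ denote expectation after shifting the mean of $\xi$ by $G_A^{1/2}v$. This shift has relative entropy $\frac12\langle v,G_Av\rangle$, so the entropy inequality gives $E_vH\le\frac12\langle v,G_Av\rangle+u$.

When $\rho_A(z)\le1$, the variable $\xi(a(z))$ is Gaussian under $E_v$, with mean $\langle v,\phi(z)\rangle$ and variance $\|a(z)\|^2$. Using $\psi(y)\le y^2$ on the empirical terms, we obtain for every $v$

$$
\frac12\sum_{i\notin A}\int E_v\psi(\xi(a))\,d\nu_i\le\langle v,Gv\rangle+2L_A+2u.
$$

Let $P\succeq0$ have finite rank, and average over a centered Gaussian $v$ with covariance $P$. A centered Gaussian variable $Z$ satisfies $E\psi(Z)\ge\frac12(1\wedge EZ^2)$, because the value at unit variance is $1-\sqrt{2/(\pi e)}>1/2$. The set $\{\rho_A>1\}$ contributes at most $L_A$. Therefore

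$$
\sum_{i\notin A}\int(1\wedge\langle\phi,P\phi\rangle)\,d\nu_i\le4\operatorname{tr}(PG)+9L_A+8u.
$$

Add the same inequality for $A^c$. With total probability at least $1-8e^{-u}$,

$$
\int(1\wedge\langle\phi,P\phi\rangle)\,d\nu\le8\operatorname{tr}(PG)+880L\qquad\text{for all finite-rank }P\succeq0. \tag{13}
$$

**Step 3: choosing the discard set.** On $\mathcal Z_1=\{\rho\le1\}$ we have $\|\phi\|^2\le\|G\|$. For measurable $b:\mathcal Z_1\to[0,1]$, consider

$$
\int_{\mathcal Z_1}\big(b+(1-b)\langle\phi,P\phi\rangle\big)\,d\nu-8\operatorname{tr}(PG).
$$

This expression is affine in each of $b$ and $P$. It is continuous in $P$ for the trace norm, and in $b$ for the weak-\* topology of $L^\infty(\nu)$, in which the set of such $b$ is compact. For each $P$, its minimum over $b$ is at most $880L$ by (13). The minimax theorem (Sion, 1958) gives a single $b$ for which it is at most $880L$ for all $P$.

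Taking $P=0$ gives $\int b\,d\nu\le880L$. Taking arbitrarily large multiples of $v\otimes v$ gives $\int_{\mathcal Z_1}(1-b)\,\phi\otimes\phi\,d\nu\preceq8G$. The set $D=\{\rho>1\}\cup\{b>1/2\}$ has the required properties. $\square$

**Proof of Theorem 1.** If $N=1$, then $X_J\le1$ by (7). Otherwise, apply Lemma 3 with $u=\log(32/\delta)$, and use its set $D$ with $\omega=1/2$.

No training example is discarded, since $\rho(z_i)\le1$. Whitening gives $\|K\|\le1+16$. Since $g_i\le\|a_i\|^2+\|a_i'\|^2$,

$$
\Gamma\le\hat d_J+\bar d_J+\tfrac12\nu(D)\le1100L.
$$

Apply Proposition 2 with $\Lambda=17$, $\varepsilon=1$ and failure probability $\delta/4$. Then $NX_J\le C(\hat d_J+\log(e/\delta))$ with probability at least $1-\delta/2$. Undo the normalization and use (4) and (5). $\square$

**Proof of Corollary 1.** (a) We have $\hat d_{[T]}=\operatorname{tr}(G^\dagger\sum_i\phi(z_i)\otimes\phi(z_i))\le d$, where $G^\dagger$ is the pseudoinverse.

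(b) The $nT$ leverages are exchangeable, lie in $[0,1]$, and have sum at most $d$. Given their multiset, those of task $j$ form a sample without replacement. The expectation of a convex function of its sum is at most the corresponding expectation for sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $E\exp(\hat d_{\{j\}})\le\exp(2d/T)$, and

$$\hat d_{\{j\}}\le2d/T+\log(2/\delta)$$

with probability at least $1-\delta/2$. Apply Theorem 1 with $\delta/2$.

(c) Let $H$ be the Gram matrix of the vectors $G^{-1/2}\phi(z_i)$, so that $0\preceq H\preceq I$ and $\hat d_{[T]}=\operatorname{tr}H$. Let $H_0$ be the Gram matrix of the task-specific components of the $\phi(z_i)$. Its trace is at most $N$.

If $\sum_ip_ix_i=0$, then $\sum_ip_i\phi(z_i)$ has no shared component. The penalty term in $G$ then gives

$$p^\top Hp\le\frac c{\alpha n}\,p^\top H_0p.$$

Such vectors $p$ form a subspace of codimension at most $d$. Therefore $\operatorname{tr}H\le d+cN/(\alpha n)$, and Theorem 1 applies. $\square$

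### 4.4 Proof of Theorem 2

Take $\omega=M\wedge\frac12$ and $D=\{\rho>2\omega\}$. For a training example or a fresh example,

$$\tfrac12\|a\|^2+\omega\chi=\tfrac12(\rho\wedge2\omega)\le\tfrac12(\rho\wedge1).$$

If the data are $\kappa$-covering, whitening gives $E'[a_i'\otimes a_i']\preceq(\kappa/N)I$ and $\|K\|\le2\kappa$. By the Cauchy–Schwarz inequality,

$$
\sum_iE'|\langle a_i,a_i'\rangle|\le\sqrt{\kappa/N}\sum_i\|a_i\|\le\sqrt{\kappa\hat d_J}.
$$

Consequently,

$$
\Gamma\le\frac{\hat d_J+\bar d_J}2+\sqrt{\kappa\hat d_J}\le\Big(1+\frac\varepsilon3\Big)\frac{\hat d_J+\bar d_J}2+\frac{3\kappa}{2\varepsilon}.
$$

Apply Proposition 2 with $\Lambda=2\kappa+\omega$, accuracy $\varepsilon/3$ and failure probability $\delta/2$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, undoing the normalization and using (5) proves the theorem. $\square$

### 4.5 Proof of Proposition 1

Let $N_{tk}$ count the examples of task $t$ at the $k$th basis vector, and let $Y_{tk}$ be the sum of their labels. Put $N_k=\sum_tN_{tk}$ and $Y_k=\sum_tY_{tk}$.

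In both parts, $d\le n^{2/3}$ for large $n$. Chernoff's inequality and a union bound show that, with probability tending to one, $N_{tk}=(1+o(1))n/d$ uniformly and $|Y_k|/N_k<\eta$ for all $k$. On this event $\hat\theta_k=Y_k/N_k$, and the leverage of the $k$th basis vector is $1/N_k$. This gives the claims about leverage, covering and reconstruction.

Expanding the square loss,

$$
\Delta_{\{t\}}(\hat\theta)=\frac1n\sum_k\frac{Y_{tk}Y_k}{N_k}+\frac12\sum_k\Big(\frac1d-\frac{N_{tk}}n\Big)\frac{Y_k^2}{N_k^2}.
$$

Given the features, $\sum_kY_k^2/N_k$ has mean $d$. So the second sum is $o_P(d/(nT))$.

For (a), we have $U^*=0$ and $\Delta_{[T]}(0)=0$. Averaging over tasks gives

$$nT\,X_{[T]}=\sum_kY_k^2/N_k+o_P(1),$$

and the central limit theorem applies.

For (b), condition on the features. The terms $Y_{tk}Y_k/N_k$ are independent over $k$, have means $N_{tk}/N_k=(1+o(1))/T$, and have second moments at most $3$. By Chebyshev's inequality their sum is $(1+o_P(1))d/T$. This gives the gap of each task, and hence of each $J$. It also gives $\sum_kY_k^2/N_k=(1+o_P(1))d$. Twice the excess risk is therefore $d^{-1}\sum_k\hat\theta_k^2=(1+o_P(1))d/(nT)$. $\square$

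## 5 Conclusions

In MTL with a strongly convex Lipschitz loss, the overfit of a task is controlled by its leverage in the pooled data. This needs no reconstruction assumption, and the confidence term is additive. It gives the rate $(d+\log(1/\delta))/(nT)$ for the shared parameter with any number of outputs. When the data cover the focused tasks in mean square, the optimal coefficient of the average leverage is $\sigma^2/c$.

The constants denoted by $C$ are large and have not been optimized. It remains open whether the optimal leading constant of Theorem 2 holds without any covering condition.
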